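\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumerate}
\usepackage{dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\var}{\operatorname{var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{How many i.i.d.\ observations are there in heterogeneous data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heterogeneous data that come in groups give more precise inference on the quantiles of their average distribution than i.i.d.\ data do. We ask how large an i.i.d.\ sample from that distribution such data can replace for all statistical purposes at once. For $n$ observations in $g$ groups of a common fixed size, with bounded likelihood ratios to the average, the answer is asymptotically $n-g$. A random subsample of this size, chosen without looking at the data, is i.i.d.\ up to a vanishing total variation error, and no procedure achieves a larger fraction of $n$. We also find the optimal order of the error. It improves by a factor $n^{-1/2}$ at each of a sequence of thresholds determined by the moments of the Poisson distribution.
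\end{abstract}

\section{Introduction}
Most statistical methods are calibrated for independent and identically distributed (i.i.d.) data. Suppose instead that we have independent real observations
\begin{equation*}
X_i\sim F_i=F_{n,i},\qquad 1\le i\le n,
\end{equation*}
and that the object of interest is their average distribution $\bar F_n=n^{-1}\sum_{i=1}^nF_i$. Heterogeneity then lowers the variance of the empirical distribution function; see Chapter~25 of \citet{SW1986}. \citet{EH2026} turn this into shorter confidence intervals for the quantiles $\bar Q_n(\tau)$ of $\bar F_n$. They use the following group structure, with at least two observations per group.

\begin{assumption}\label{ass:group}
The indices are divided into known groups $\mathcal I_1,\ldots,\mathcal I_g$ of sizes $m_1,\ldots,m_g$, and the observations in $\mathcal I_j$ have a common distribution $G_j$.
\end{assumption}

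\noindent
For quantiles, therefore, $n$ grouped observations are at least as good as $n$ i.i.d.\ observations from $\bar F_n$. Is this so for every statistical problem? In the sense of \citet{LC1964}, the question is how large an i.i.d.\ sample from $\bar F_n$ can be produced from the data, up to a small error in total variation, when the $G_j$ are unknown.

The constructions that we know of give a vanishing fraction of the data when the groups are small. The inverse sampling method of \citet{HOS1997}, developed further in \citet{RSB2003}, converts a stratified sample into a simple random sample. In our setting it takes multinomial numbers of observations from the groups. With groups of size $m$ this gives $m$ observations exactly, or $o(n^{m/(m+1)})$ if a small probability of exhausting a group is tolerated. Under overlap conditions on the $F_i$, Theorem~1.5 of \citet{HNW2024} shows that a simple random subsample of size $o(n)$ is asymptotically i.i.d. \citet{GPSV2023} note that a Poisson number of draws from each distribution would give i.i.d.\ data. For two or three draws from each, they design special tests for particular hypotheses about the average distribution.

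We show that a fixed fraction of the data can be made i.i.d., and we determine the largest one. For groups of size $m$ it is $1-1/m$: asymptotically, one observation per group is lost, just as one degree of freedom per group is lost in the analysis of variance. The method keeps a random number of observations from each group, where this number shares its first few moments with a Poisson variable. The error bound involves only a moment of the likelihood ratios $dF_i/d\bar F_n$ and needs no smoothness. The matching lower bound applies to all procedures, including those that inspect the data or create new values.

The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:proofs} contains the proofs.

\section{Main Results}\label{sec:main}
Assumption~\ref{ass:group} is in force throughout, and we identify distribution functions with probability measures. A \emph{procedure} is a possibly randomized map from the data to a vector $Y=(Y_1,\ldots,Y_N)$. Its error is
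\begin{equation*}
\err(Y)=\TV\bigl(\text{law of }Y,\ \bar F_n^{\otimes N}\bigr),\qquad \TV(P,P')=\sup_A|P(A)-P'(A)|.
\end{equation*}
When a method for i.i.d.\ data is applied to $Y$, its level, power or coverage differs from the i.i.d.\ value by at most $\err(Y)$. We measure heterogeneity by
\begin{equation*}
M_s=n^{-1}\sum_{i=1}^n\int\Bigl(\frac{dF_i}{d\bar F_n}\Bigr)^{s}\,d\bar F_n,\qquad s=2,3,\ldots.
\end{equation*}
We have $1\le M_2\le M_3\le\cdots$. If $G_j\le L\bar F_n$ as measures for all $j$, then $M_s\le L^{s-1}$. The best error attainable over this class is Le Cam's deficiency
\begin{equation*}
\delta_n(N,L)=\inf_{\text{procedures}}\ \sup\ \err(Y),
\end{equation*}
where the supremum is over all continuous $G_1,\ldots,G_g$ with $G_j\le L\bar F_n$ for all $j$.

Our procedures are of a simple kind, which we call \emph{subsampling rules}. Independently of the data, draw independent counts $K_j$ with distributions $\pi_j$ on $\{0,\ldots,m_j\}$. Keep $K_j$ observations from group $j$, put all kept observations in random order, and report the first $N\le n$ of them. If fewer than $N$ were kept, report $X_1,\ldots,X_N$.

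The variance at a single quantile indicates how to choose the counts. Let $\bar F_n$ be continuous and let
\begin{equation*}
V_n(\tau)=n^{-1}\sum_{i=1}^nF_i(\bar Q_n(\tau))\bigl\{1-F_i(\bar Q_n(\tau))\bigr\}\le\tau(1-\tau)
\end{equation*}
be the reduced variance studied by \citet{EH2026}. If $m_j\equiv m$ and the counts are i.i.d.\ with mean $\rho$, then conditioning on them gives
\begin{equation*}
\frac1{\rho g}\var\Bigl(\sum_{i\text{ kept}}\bigl(\mathds 1\{X_i\le\bar Q_n(\tau)\}-\tau\bigr)\Bigr)
=V_n(\tau)+\frac{\var(K_1)}{\rho}\bigl\{\tau(1-\tau)-V_n(\tau)\bigr\}.
\end{equation*}
The i.i.d.\ value $\tau(1-\tau)$ is thus restored, whatever $V_n(\tau)$ is, when $\var(K_1)=\rho$. Since $\var(K_1)\le\rho(m-\rho)$, this requires $\rho\le m-1$.

The following proposition shows that such a choice restores the entire joint distribution, and that matching further Poisson moments reduces the error. Write $(k)_s=k(k-1)\cdots(k-s+1)$.

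\begin{proposition}\label{prop:main}
Let $2\le r\le m_j\le\bar m$ and $EK_j=\theta m_j$ for all $j$, where $0<\theta_0\le\theta<1$. Put
\begin{equation*}
b=\min_j\min_{0\le k\le m_j}\pi_j(k),\qquad
d=\max_j\max_{2\le s\le r}\bigl|E(K_j)_s-(\theta m_j)^s\bigr|,
\end{equation*}
and suppose that $b>0$. Then, with $C$ depending only on $\bar m$ and $\theta_0$, the subsampling rule satisfies
\begin{equation*}
\err(Y)\le C\Bigl(\frac{M_{r+1}}{(bn)^{r-1}}\Bigr)^{1/2}+Cd\log(1/b)\,M_2^{1/2}+P\bigl(\Poi(\theta n)<N\bigr).
\end{equation*}
\end{proposition}

The case $r=2$, together with a lower bound, answers our question.

\begin{theorem}\label{thm:size}
Fix $m\ge2$ and suppose that $m_j\ge m$ for all $j$.
\begin{enumerate}[(i)]
\item If $N\le\theta n$ with $0<\theta<1-1/m$, there is a subsampling rule such that, for all $G_1,\ldots,G_g$,
\begin{equation*}
\err(Y)\le C_{m,\theta}\,(M_3/n)^{1/2}.
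\end{equation*}
\item If $N\le(1-1/m)n$, there is a subsampling rule such that, for all $G_1,\ldots,G_g$,
\begin{equation*}
\err(Y)\le C_m\,M_3^{1/2}\,n^{-1/3}\log n.
\end{equation*}
\item If $m_j\equiv m$ and $L\ge2$ is fixed, then, as $n\to\infty$,
\begin{equation*}
\delta_n(N_n,L)\to0\qquad\text{if and only if}\qquad\limsup_{n\to\infty}\frac{N_n}{n-g}\le1.
\end{equation*}
\end{enumerate}
In (i) and (ii), groups of size $2m$ or more are first split into smaller groups.
\end{theorem}

A smaller sample can be produced more accurately. For $1\le r\le m+1$, let $\rho_r=\rho_r(m)$ be the largest $\rho\ge0$ for which some random variable $K$ on $\{0,\ldots,m\}$ satisfies
\begin{equation}\label{eq:match}
E(K)_s=\rho^s,\qquad s=1,\ldots,r,
\end{equation}
that is, has the first $r$ moments of $\Poi(\rho)$. The maximum exists by compactness. From $(K)_r\le(m-r+1)(K)_{r-1}$ we obtain $\rho_r\le m-r+1$. Equality holds for $r=1$, with $K=m$, and for $r=2$, with $P(K=0)=1/m=1-P(K=m)$. It also holds for $r=m$, with $K$ the number of fixed points of a random permutation of $m$ objects. Hence $\rho_r$ is nonincreasing in $r$, and
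\begin{equation*}
\rho_1=m,\qquad\rho_2=m-1,\qquad\rho_m=1,\qquad\rho_{m+1}=0.
\end{equation*}
The second theorem gives the order of the deficiency between these thresholds, jointly in $n$ and $L$.

\begin{theorem}\label{thm:rate}
Let $m_j\equiv m\ge1$, $1\le r\le m$ and $N=\lfloor\rho g\rfloor$, where $\rho_{r+1}<\rho<\rho_r$. There are positive constants $c$, $C$ and $n_0$, depending only on $m$ and $\rho$, such that for all $n\ge n_0$ and all $L\ge2$,
\begin{equation*}
c\min\Bigl\{1,\Bigl(\frac{L^r}{n^{r-1}}\Bigr)^{1/2}\Bigr\}\le\delta_n(N,L)\le C\min\Bigl\{1,\Bigl(\frac{L^r}{n^{r-1}}\Bigr)^{1/2}\Bigr\}.
\end{equation*}
The upper bound is attained by a subsampling rule that does not depend on $L$ and satisfies $\err(Y)\le C(M_{r+1}/n^{r-1})^{1/2}$ for all $G_1,\ldots,G_g$.
\end{theorem}

In this range the error can therefore be made to vanish if and only if $L=o(n^{1-1/r})$. The case $m=1$ shows that without replication no positive fraction of the data can be made i.i.d. The lower bound uses densities that are not smooth, so it leaves open what can be gained from smoothness assumptions. We do not determine the order of the error at the thresholds themselves; in particular, the rate in Theorem~\ref{thm:size}(ii) is not claimed to be optimal.

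\section{Examples}\label{sec:ex}
For pairs and $\rho<1$, the solution of \eqref{eq:match} with $r=2$ keeps both observations with probability $\rho^2/2$, one with probability $\rho(1-\rho)$, and none otherwise. For $\rho$ near 1, the rule thus keeps about half of the pairs intact. Keeping one observation from every pair would give the same sample size, but would leave the reduced variance $V_n(\tau)$ unchanged. For $m=4$, the probabilities $2/3$ and $1/3$ at the values 1 and 4 show that $\rho_3(4)=2$. This determines all thresholds for $m\le4$; see Table~\ref{tab:rates}.

\begin{table}[!h]
\centering
\caption{Order of $\delta_n(\lfloor\rho g\rfloor,L)$ for fixed $L\ge2$.}
\label{tab:rates}
\begin{tabular}{ccccc}
\hline
&$0<\rho<1$&$1<\rho<2$&$2<\rho<3$&$3<\rho<4$\\
\hline
$m=2$&$n^{-1/2}$&$1$&$1$&$1$\\
$m=3$&$n^{-1}$&$n^{-1/2}$&$1$&$1$\\
$m=4$&$n^{-3/2}$&$n^{-1}$&$n^{-1/2}$&$1$\\
\hline
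\end{tabular}
\end{table}

The bounds allow strong heterogeneity, including groups with disjoint supports. Consider design III of \citet{EH2026} with pairs, where $G_j$ is uniform on $(x_j/2,x_j)$ and $x_j=1+e^\gamma j/g$ for a fixed $\gamma$. If $k(x)$ of these intervals contain $x$, then $M_3\le Cg\int_{\{k>0\}}dx/k(x)$. A point at distance $y$ from the nearer end of the support has $k(x)\ge c(1+gy)$ for large $g$, so $M_3=O(\log n)$. By Theorem~\ref{thm:size}(ii), these data contain an asymptotically i.i.d.\ sample of size $n/2$.

For statements about a fixed quantile, no restriction on the heterogeneity is needed. A subsampling rule ignores the values of the data, so its error bound also applies to the indicators $\mathds 1\{X_i\le\bar Q_n(\tau)\}$. For continuous $\bar F_n$, their likelihood ratios are at most $1/\min(\tau,1-\tau)$. With the rule of Theorem~\ref{thm:rate}, the order statistics of $Y$ therefore satisfy
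\begin{equation*}
\Bigl|P\bigl(Y_{k:N}\le\bar Q_n(\tau)<Y_{l:N}\bigr)-\sum_{q=k}^{l-1}\binom Nq\tau^q(1-\tau)^{N-q}\Bigr|\le C_{m,\rho,\tau}\,n^{-(r-1)/2}
\end{equation*}
for all $k<l$, even if $nV_n(\tau)$ stays bounded. These intervals give up the gain in length obtained by \citet{EH2026}.

That gain reappears on averaging over subsamples, as in \citet{RSB2003}. Let $m_j\equiv m$, let $n\tau$ be an integer, and let $n_j$ observations of group $j$ be among the $n\tau$ smallest. Keep each whole group with probability $\theta=1-1/m$, with indicator $I_j$. Given the data, the variance of $\theta^{-1}n^{-1/2}\sum_jI_j(n_j-m\tau)$ is
\begin{equation*}
\frac{1}{n(m-1)}\sum_{j=1}^g(n_j-m\tau)^2=\frac{\tau(1-\tau)}{\theta}-\frac1n\sum_{j=1}^g\frac{n_j(m-n_j)}{m-1}.
\end{equation*}
The last term is the estimator $\widehat V(\tau)$ of \citet{EH2026}. Their estimator is thus the i.i.d.\ variance for a sample of the critical size $n-g$, minus the variance due to subsampling.

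\section{Proofs}\label{sec:proofs}
We begin with three lemmas for the upper bounds. The first provides count distributions with full support.

\begin{lemma}\label{lem:counts}
Let $1\le r\le m$. For $0<\rho\le\rho_r$ there is a distribution on $\{0,\ldots,m\}$ that satisfies \eqref{eq:match}. For $\rho<\rho_r$ it can be chosen positive at every point.
\end{lemma}
\begin{proof}
Let $K$ satisfy \eqref{eq:match} at $\rho_r$ and let $\rho<\rho_r$. A binomial variable with $K$ trials and success probability $\rho/\rho_r$ satisfies \eqref{eq:match} at $\rho$. Since $E(K)_r>0$, its distribution is positive on $\{0,\ldots,r\}$. For each $k\in\{r+1,\ldots,m\}$, Lagrange interpolation gives a signed measure on $\{0,\ldots,r\}$ whose moments of orders $0,\ldots,r$ are those of the unit mass at $k$. Add a small multiple of the unit mass and subtract the same multiple of this signed measure.
\end{proof}

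In the next two lemmas the observations take values in a finite set, whose elements we denote by $x$. For a set $S$ of groups put
\begin{equation*}
\nu_S(x)=\sum_{j\in S}G_j(x),\qquad h_{j,S}=\sum_x\frac{G_j(x)^2}{\nu_S(x)}\in(0,1],\quad j\in S,
\end{equation*}
with $0/0=0$. Given distributions $\mu=(\mu_j)$ on the nonnegative integers, draw independently $K_j\sim\mu_j$ and then $K_j$ observations from $G_j$, for $j\in S$. Let $P_{\mu,S}$ be the law of the vector of pooled frequencies of the values $x$. We write
\begin{equation*}
\widehat\mu_j(z)=\sum_{k\ge0}\mu_j(k)(1+z)^k=\sum_{s\ge0}E(K_j)_s\frac{z^s}{s!},
\end{equation*}
and extend this notation linearly to signed measures.

The second lemma is a Poisson approximation whose constant does not depend on the number of values. The matrix $A$ in its proof is also central in \citet{HNW2024}, and the Gaussian integral is the norm identity of \citet{B1961}. We use the following form of the Brascamp--Lieb inequality, which is Theorem~1(i) of \citet{CDP2015}. Let the centered random vectors $Z_j$ be jointly Gaussian, with covariance matrix $T$ and diagonal blocks $T_{jj}$. If $T\le\operatorname{diag}(p_jT_{jj})$ in the positive semidefinite order, then for all measurable $f_j\ge0$,
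\begin{equation}\label{eq:BL}
E\prod_jf_j(Z_j)\le\prod_j\bigl(Ef_j(Z_j)^{p_j}\bigr)^{1/p_j}.
\end{equation}

\begin{lemma}\label{lem:poisson}
Let $\lambda,\kappa>0$, $d\ge0$ and $r\ge2$. Suppose that the functions $\phi_j(z)=e^{-\lambda z}\widehat\mu_j(z)$, $j\in S$, are entire and that, for all $z\in\mathbb C$,
\begin{equation}\label{eq:good}
|\phi_j(z)|\le e^{\lambda|z|^2/8},\qquad|\phi_j(z)-1|\le\kappa\bigl(d|z|^2+|z|^{r+1}\bigr)e^{\kappa|z|}.
\end{equation}
Let $P_S^*$ be the law of independent Poisson variables with means $\lambda\nu_S(x)$. Then, with $C$ depending only on $\lambda$, $\kappa$ and $r$,
\begin{equation*}
\TV(P_{\mu,S},P_S^*)^2\le C\sum_{j\in S}\bigl(d^2h_{j,S}+h_{j,S}^r\bigr).
\end{equation*}
\end{lemma}
\begin{proof}
Discard the values with $\nu_S(x)=0$ and put $a_x=\lambda\nu_S(x)$. Let $W_x$ be independent complex Gaussian variables with densities proportional to $\exp(-a_x|w|^2)$, so that $EW_x^k\overline W_x^{\,l}=\mathds 1\{k=l\}\,k!/a_x^k$. Let $\Gamma$ be the probability generating function of $P_{\mu,S}$. Parseval's identity in polar coordinates gives
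\begin{equation*}
\sum_k\frac{P_{\mu,S}(k)^2}{P_S^*(k)}=e^{\sum_xa_x}\sum_kP_{\mu,S}(k)^2\prod_x\frac{k_x!}{a_x^{k_x}}=e^{\sum_xa_x}E|\Gamma(W)|^2.
\end{equation*}
Substitute $w=1+z$ in each coordinate of the last integral, and use $e^ae^{-a|1+z|^2}=|e^{-az}|^2e^{-a|z|^2}$. With $Z_j=\sum_xG_j(x)W_x$ we have $\Gamma(1+W)=\prod_{j\in S}\widehat\mu_j(Z_j)$ and $\sum_xa_xW_x=\lambda\sum_{j\in S}Z_j$. Hence
\begin{equation}\label{eq:gauss}
\sum_k\frac{P_{\mu,S}(k)^2}{P_S^*(k)}=E\prod_{j\in S}|\phi_j(Z_j)|^2.
\end{equation}

The vectors $(\Re Z_j)$ and $(\Im Z_j)$ are independent, each with covariance matrix $A/(2\lambda)$, where $A_{jl}=\sum_xG_j(x)G_l(x)/\nu_S(x)$. This matrix is symmetric, has nonnegative entries and has row sums 1, so $A\le I$. Its diagonal entries are $h_j=h_{j,S}$. The integers $p_j=\lceil1/h_j\rceil$ satisfy $1\le p_jh_j\le2$. Thus \eqref{eq:BL} applies, and bounds \eqref{eq:gauss} by $\prod_j(E|\phi_j(Z_j)^{p_j}|^2)^{1/p_j}$.

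Fix $j$ and omit it from the notation. We have $Z=(h/\lambda)^{1/2}\zeta$, where $|\zeta|^2$ is standard exponential. By the first part of \eqref{eq:good},
\begin{equation*}
|\phi(Z)^p-1|\le p\,|\phi(Z)-1|\,e^{p\lambda|Z|^2/8}\le p\,|\phi(Z)-1|\,e^{|\zeta|^2/4}.
\end{equation*}
The second part then gives $E|\phi(Z)^p-1|^2\le Cp^2(d^2h^2+h^{r+1})$. Moreover $E\phi(Z)^p=\phi(0)^p=1$, because $\phi^p$ is entire and the law of $Z$ is rotation invariant. Therefore
\begin{equation*}
p^{-1}\log E|\phi(Z)^p|^2\le p^{-1}E|\phi(Z)^p-1|^2\le2C(d^2h+h^r).
\end{equation*}
Sum over $j$. By the inequalities of Pinsker and Jensen, $2\TV(P_{\mu,S},P_S^*)^2$ is at most the logarithm of \eqref{eq:gauss}, and the lemma follows.
\end{proof}

The third lemma controls this bound for a random set of groups.

\begin{lemma}\label{lem:subset}
Let $m_j\le\bar m$ for all $j$, and let $S$ contain each group independently with probability $\beta>0$. For every integer $s\ge1$,
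\begin{equation*}
E\sum_{j\in S}h_{j,S}^s\le C_s\,\bar m^s\frac{M_{s+1}}{(\beta n)^{s-1}}.
\end{equation*}
\end{lemma}
\begin{proof}
Put $\nu=\sum_{j=1}^gG_j$, $w_j=G_j/\nu$ and $w_S=\sum_{j\in S}w_j$. By Jensen's inequality,
\begin{equation*}
\sum_{j\in S}h_{j,S}^s\le\sum_x\nu(x)\sum_{j\in S}\frac{w_j(x)^{s+1}}{w_S(x)^s}.
\end{equation*}
Fix $x$ with $\nu(x)>0$ and let $u=\sum_{j=1}^gw_j^2$. Since $\sum_{j=1}^gw_j=1$, we have $u^s\le\sum_{j=1}^gw_j^{s+1}$ and $Ee^{-tw_S}\le\exp(-t\beta+t^2\beta u/2)$ for $t>0$. Taking $t=1/(2u)$ gives
\begin{equation*}
P(w_S<\beta/2)\le e^{-\beta/(8u)}\le s!\,(8u/\beta)^s.
\end{equation*}
On this event the inner sum above is at most $w_S\le\beta$. On its complement it is at most $(2/\beta)^s\sum_{j\in S}w_j^{s+1}$. Its expectation is therefore at most $(s!\,8^s+2^s)\beta^{1-s}\sum_{j=1}^gw_j^{s+1}$. Finally, $\nu\ge n\bar F_n/\bar m$ implies
\begin{equation*}
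\sum_x\nu(x)\sum_{j=1}^gw_j(x)^{s+1}\le(\bar m/n)^s\,nM_{s+1}.\qedhere
\end{equation*}
\end{proof}

The distributions $\pi_j$ themselves need not satisfy \eqref{eq:good}. We therefore move from $\pi_j$ to the Poisson distribution in small steps, each of which changes only a mixture component that does.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Discretize the data along a sequence of increasingly fine finite partitions that generate the Borel sets. This commutes with the rule and, by Jensen's inequality, does not increase any $M_s$. The errors for the discretized data converge to $\err(Y)$. We may thus assume that the observations take finitely many values.

For $0<\lambda<1$, Lemma~\ref{lem:counts} gives a distribution $\sigma_j$, positive on $\{0,\ldots,m_j\}$, with $\widehat\sigma_j(z)=\sum_{s=0}^{m_j}(\lambda z)^s/s!$. The derivative of $e^{-y}\sum_{s=0}^{m_j}y^s/s!$ is $-e^{-y}y^{m_j}/m_j!$, so
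\begin{equation*}
|e^{-\lambda z}\widehat\sigma_j(z)-1|\le|\lambda z|^{m_j+1}e^{|\lambda z|}.
\end{equation*}
Choose $C_0=C_0(\bar m)$ such that $1+y^{m_j+1}e^y\le\exp(C_0y^2)$ for all $y\ge0$, and fix $\lambda$ with $C_0\lambda\le1/16$. Then $|e^{-\lambda z}\widehat\sigma_j(z)|\le\exp(\lambda|z|^2/16)$.

Let $\Delta_j$ be the signed measure $\Poi(\theta m_j)-\pi_j$. Its factorial moment of order $s$ vanishes for $s=0,1$. In absolute value it is at most $d$ for $s\le r$, and at most $\bar m^s$ for all $s$. Hence
\begin{equation*}
|\widehat\Delta_j(z)|\le\min\bigl\{d|z|^2+|\bar mz|^{r+1},\ |\bar mz|^2\bigr\}\,e^{\bar m|z|}.
\end{equation*}
Take $\eta_0=\eta_0(\bar m)>0$ such that $\eta_0\le\sigma_j(k)$ for all $j$ and all $k\le m_j$, and such that
\begin{equation*}
\eta_0\,\bar m^2y^2e^{(\bar m+1)y}\le e^{\lambda y^2/8}-e^{\lambda y^2/16},\qquad y\ge0.
\end{equation*}
For $0\le\eta\le\eta_0$, the measure $\sigma_j+\eta\Delta_j$ is then a probability distribution that satisfies \eqref{eq:good}, with $\kappa$ depending only on $\bar m$.

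For $0\le t\le1$, let $P_t$ be the law of the pooled frequencies of all $g$ groups under the count distributions $\pi_j+t\Delta_j=(1-t)\pi_j+t\Poi(\theta m_j)$. Let $c_1=c_1(\bar m,\theta_0)\in(0,1]$ be a lower bound for the $\Poi(\theta m_j)$ probabilities of $0,\ldots,m_j$. Put $\beta=c_1(b+t)/3<1$. Considering $t\le1/2$ and $t>1/2$ separately shows that $(1-t)b+tc_1\ge\beta$. Consequently there are probability distributions $\mu_j'$ such that, for $t'=t+\eta\beta\le1$ with $0\le\eta\le\eta_0$,
\begin{align*}
\pi_j+t\Delta_j&=\beta\sigma_j+(1-\beta)\mu_j',\\
\pi_j+t'\Delta_j&=\beta(\sigma_j+\eta\Delta_j)+(1-\beta)\mu_j'.
\end{align*}
Condition on the set $S$ of groups that use the first component. The other groups contribute independent frequencies, with the same law in both cases. Lemmas~\ref{lem:poisson} and \ref{lem:subset} now give
\begin{align*}
\TV(P_t,P_{t'})&\le E\bigl\{\TV(P_{\sigma,S},P_S^*)+\TV(P_S^*,P_{\sigma+\eta\Delta,S})\bigr\}\\
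&\le CdM_2^{1/2}+C\Bigl(\frac{M_{r+1}}{\{(b+t)n\}^{r-1}}\Bigr)^{1/2}.
\end{align*}
Go from $t=0$ to $t=1$ with $\eta=\eta_0$ at every step except possibly the last. Each full step multiplies $b+t$ by $1+c_1\eta_0/3$. As $b\le1/3$, there are at most $C\log(1/b)$ steps. As $r\ge2$, the second terms decrease geometrically. Thus
\begin{equation*}
\TV(P_0,P_1)\le Cd\log(1/b)M_2^{1/2}+C\Bigl(\frac{M_{r+1}}{(bn)^{r-1}}\Bigr)^{1/2}.
\end{equation*}

Here $P_0$ is the law of the frequencies of the kept observations, and $P_1$ is that of the first $\Poi(\theta n)$ terms of an i.i.d.\ sequence from $\bar F_n$. Given the frequencies, both lists are in uniformly random order, so they can be coupled to agree with probability $1-\TV(P_0,P_1)$. If they agree and have length at least $N$, then $Y$ consists of the first $N$ terms of the i.i.d.\ sequence.
\end{proof}

We shall use the standard bound $P(\Poi(\theta n)<N)\le\exp\{-(\theta n-N)^2/(2n)\}$ for $N\le\theta n\le n$.

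\begin{proof}[Proof of Theorem~\ref{thm:size}]
After splitting the groups we may assume that $m\le m_j\le2m-1$. This changes neither $\bar F_n$ nor $M_s$.

For (i), let $\theta'$ be the midpoint of $\theta$ and $1-1/m$. Then $\theta'm_j<m_j-1=\rho_2(m_j)$. For each of the finitely many sizes, Lemma~\ref{lem:counts} gives a count distribution with full support and the first two moments of $\Poi(\theta'm_j)$. Apply Proposition~\ref{prop:main} with $\theta'$, $r=2$ and $d=0$.

For (ii), let $\pi_j^*$ be a distribution on $\{0,\ldots,m_j\}$ with the first two moments of $\Poi((1-1/m)m_j)$. For $0<\epsilon<1$, take
\begin{equation*}
\pi_j=(1-\epsilon)\pi_j^*+\epsilon\operatorname{Bin}\bigl(m_j,1-1/(2m)\bigr).
\end{equation*}
Proposition~\ref{prop:main} applies with $r=2$, $\theta=1-1/m+\epsilon/(2m)$, $b\ge c_m\epsilon$ and $d\le C_m\epsilon$. It yields
\begin{equation}\label{eq:eps}
\err(Y)\le C_mM_3^{1/2}\bigl\{(\epsilon n)^{-1/2}+\epsilon\log(2/\epsilon)\bigr\}+P\bigl(\Poi(\theta n)<N\bigr).
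\end{equation}
The choice $\epsilon=n^{-1/3}$ proves (ii).

For sufficiency in (iii), use $M_3\le L^2$ in \eqref{eq:eps}, let $n\to\infty$, and then let $\epsilon\downarrow0$. If the condition fails, then $N_n\ge\lfloor\rho g\rfloor$ along a subsequence, for some $\rho\in(m-1,m)$. Since $\delta_n(N,L)$ is nondecreasing in $N$, necessity follows from the case $r=1$ of Theorem~\ref{thm:rate}, which we prove next.
\end{proof}

For the lower bound we first treat selections that ignore the data. We use priors with matching moments, as in \citet{LNS1999}. From now on $m$, $r$, $\rho$ and $N$ are as in Theorem~\ref{thm:rate}, and all constants depend only on $m$ and $\rho$. Put
\begin{equation*}
B=\max\bigl\{1,\lfloor\min(L,g^{1-1/r})/4\rfloor\bigr\},\qquad v=\lfloor g/B\rfloor,\qquad\Lambda=(B^r/g^{r-1})^{1/2}.
\end{equation*}
Then $g/(2B)\le v\le g/B$ and
\begin{equation}\label{eq:Lambda}
c\min\{1,(L^r/n^{r-1})^{1/2}\}\le\Lambda\le1.
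\end{equation}
Divide the groups into blocks $\mathcal B_1,\ldots,\mathcal B_B$, each consisting of $v$ or $v+1$ groups.

For $s\in\{2,\ldots,r+1\}$, let $\Pi_s$ be the Legendre polynomial of degree $s$, and let $\omega_\pm$ have the densities $\frac32\{1\pm\Pi_s(3a)\}$ on $[-1/3,1/3]$. These distributions have mean zero and the same moments up to order $s-1$, while their moments of order $s$ differ by $2c_s>0$, say. The \emph{label model of order $s$} is generated as follows. Draw independent fair signs $\xi_1,\ldots,\xi_B$. Given these, draw independently $a_j\sim\omega_{\xi_\ell}$ for $j\in\mathcal B_\ell$. Each member of group $j\in\mathcal B_\ell$ then independently receives the label $(\ell,\pm1)$ with probability $(1\pm a_j)/2$. An \emph{ideal sample} consists of $N$ labels that, given $(\xi,a)$, are i.i.d.\ from the average of the $g$ label distributions.

\begin{lemma}\label{lem:labels}
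There is a constant $c>0$ such that the following holds for all large $g$. For every distribution of a random $N$-element subset $J$ of $\{1,\ldots,n\}$, there are an order $s$ and a function $\Psi$ of $\xi$ and $N$ labels, symmetric in the labels and with $|\Psi|\le2$, such that
\begin{equation*}
\bigl|E\Psi(\xi,\text{labels in }J)-E\Psi(\xi,\text{ideal sample})\bigr|\ge c\Lambda
\end{equation*}
when $J$ is independent of the label model of order $s$.
\end{lemma}
\begin{proof}
Both samples arise by drawing counts $k_1,\ldots,k_g$ independently of $(\xi,a)$, and then $k_j$ independent labels from the distribution of group $j$. In the first case $k_j=|J\cap\mathcal I_j|$. In the second the counts are multinomial, with $N$ trials and equal probabilities. In both cases $Ek_j^{2r+2}\le C$.

Let $u_s=g^{-1}\sum_jE(k_j)_s$. In the second case $u_s=(N)_s/g^s\to\rho^s$. In the first case the $u_s$ are the factorial moments of a distribution on $\{0,\ldots,m\}$. Since $\rho>\rho_{r+1}$, compactness shows that $\max_{s\le r+1}|u_s-\rho^s|$ is then bounded away from zero, uniformly in the law of $J$. Also $u_1=N/g$ in both cases. For large $g$ we can thus choose $s\in\{2,\ldots,r+1\}$ for which the two values of $u_s$ differ by at least a constant $c_0>0$.

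Let $T_\ell$ be the sum of the signs of the sampled labels of the form $(\ell,\pm1)$. For a constant $t_0\in(0,1)$ to be chosen, put $t=t_0v^{-1/2}$ and $\alpha=B^{-1/2}v^{-(r+1-s)/2}$. We use the Riesz-type product
\begin{equation*}
\Psi=\Im\prod_{\ell=1}^B\bigl\{1+\ii\alpha\,\xi_\ell\Re\bigl(\ii^{-s}e^{\ii tT_\ell}\bigr)\bigr\}.
\end{equation*}
It satisfies $|\Psi|\le(1+\alpha^2)^{B/2}\le e^{1/2}$. Given the counts, the blocks are independent, so the conditional expectation of $\Psi$ is $\Im\prod_\ell(1+\ii\alpha D_\ell)$, where
\begin{gather*}
D_\ell=\frac12\Re\Bigl[\ii^{-s}\Bigl\{\prod_{j\in\mathcal B_\ell}\psi_+(k_j)-\prod_{j\in\mathcal B_\ell}\psi_-(k_j)\Bigr\}\Bigr],\\
\psi_\pm(k)=\int(\cos t+\ii a\sin t)^k\,\omega_\pm(da).
\end{gather*}

Each $\psi_\pm(k)$ is the characteristic function at $t$ of a centered variable bounded by $k$. Hence $|\psi_\pm(k)|\le1$ and $|\psi_\pm(k)-1|\le(kt)^2/2$. The $q$th derivative of the integrand with respect to $a$ is at most $(kt)^q$ in modulus. Taylor expansion in $a$ therefore gives $|\psi_+(k)-\psi_-(k)|\le C(kt)^s$ and
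\begin{align*}
\tfrac12\{\psi_+(k)-\psi_-(k)\}&=c_s\binom ks(\cos t)^{k-s}(\ii\sin t)^s+O\bigl((kt)^{s+1}\bigr)\\
&=c_s\binom ks(\ii t)^s+O\bigl((kt)^{s+1}\bigr),
\end{align*}
uniformly in $k\ge0$. Replacing the factors in $D_\ell$ one at a time, we find that $|D_\ell|\le Ct^s\sum k_j^s$ and
\begin{equation*}
\Bigl|D_\ell-c_st^s\sum\binom{k_j}s\Bigr|\le Ct^s\Bigl\{t\sum k_j^{s+1}+t^2\Bigl(\sum k_j^s\Bigr)\Bigl(\sum k_j^2\Bigr)\Bigr\},
\end{equation*}
where all sums are over $j\in\mathcal B_\ell$. Since $t\le t_0$ and $t^2v\le t_0$, it follows that
\begin{equation*}
E\sum_\ell D_\ell=gt^s\Bigl\{\frac{c_su_s}{s!}+O(t_0)\Bigr\},\qquad E\Bigl(\sum_\ell|D_\ell|\Bigr)^2\le C(gt^s)^2.
\end{equation*}

As $|D_\ell|\le1$, all partial products of the factors $1+\ii\alpha D_\ell$ are bounded by $e^{1/2}$. Expanding the product and grouping the terms by their two largest indices gives
\begin{equation*}
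\Bigl|\prod_\ell(1+\ii\alpha D_\ell)-1-\ii\alpha\sum_\ell D_\ell\Bigr|\le e^{1/2}\alpha^2\Bigl(\sum_\ell|D_\ell|\Bigr)^2.
\end{equation*}
Finally, $\alpha gt^s=t_0^sgB^{-1/2}v^{-(r+1)/2}$ lies between $t_0^s\Lambda$ and $Ct_0^s\Lambda\le Ct_0$. For both samples, therefore,
\begin{equation*}
E\Psi=\alpha gt^s\Bigl\{\frac{c_su_s}{s!}+O(t_0)\Bigr\}.
\end{equation*}
The two values of $u_s$ differ by at least $c_0$, so a sufficiently small constant $t_0$ gives the assertion.
\end{proof}

To pass to arbitrary procedures we hide the labels in a sparse random support. A random support is also used, to rule out the creation of new observations, in the sample amplification bounds of \citet{AGSV2020}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $r=1$ the upper bounds are trivial. For $r\ge2$, fix $\rho'\in(\rho,\rho_r)$ and take the count distribution with full support that Lemma~\ref{lem:counts} gives for $\rho'$. Proposition~\ref{prop:main}, with $\theta=\rho'/m$ and $d=0$, yields $\err(Y)\le C(M_{r+1}/n^{r-1})^{1/2}$. The upper bound on $\delta_n(N,L)$ follows from $M_{r+1}\le L^r$.

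For the lower bound, fix a large $n$ and a procedure with maximal error $\delta$. Let $R$ be a large integer; below, $o(1)$ refers to $R\to\infty$ with $n$ fixed. Call the intervals $[q-1,q)$, $q=1,\ldots,R^2$, cells. Independently of a label model of any order $s$, assign $R$ numbered cells to each of the $2B$ labels by a uniformly random injection. Let $U_{\ell,\pm}$ be the uniform distribution on the cells with label $(\ell,\pm1)$, and put
\begin{equation*}
G_j=\frac{1+a_j}2U_{\ell,+}+\frac{1-a_j}2U_{\ell,-},\qquad j\in\mathcal B_\ell.
\end{equation*}
These distributions are continuous. Since $|a_j|\le1/3$, they satisfy $G_j\le(2g/v)\bar F_n$. The factor $2g/v$ equals 2 if $B=1$, and is at most $4B\le L$ otherwise. The error of the procedure is thus at most $\delta$ for every value of $(\xi,a)$ and of the injection.

The observation $X_i$ is obtained by drawing its label, then a number from $\{1,\ldots,R\}$, and then a uniform point in the corresponding cell. Draw the $n$ numbers without replacement instead. This changes the joint law of all variables by at most $n^2/R=o(1)$ in total variation. Whatever $\xi$, $a$ and the labels are, the cells of the observations now form a uniformly random sequence of $n$ distinct cells. Hence $(X_1,\ldots,X_n,Y)$ is independent of $\xi$, $a$ and the labels of the observations, and its law does not depend on $s$. Given all these variables, a cell without an observation has a label with probability at most $2BR/(R^2-n)=o(1)$.

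Let $\mathcal A$ be the event that $Y_1,\ldots,Y_N$ lie in $N$ distinct cells, each of which contains an observation. An i.i.d.\ sample from $\bar F_n$ lies in $N$ distinct labeled cells with probability at least $1-N^2/R$. The same is then true for $Y$ with probability at least $1-\delta-o(1)$. By the preceding paragraph, $P(\mathcal A^c)\le\delta+o(1)$.

On $\mathcal A$, let $J$ be the set of indices of the observations in the cells of $Y$. Otherwise let $J=\{1,\ldots,N\}$. Then $J$ is independent of the label model, and its law does not depend on $s$. We may therefore choose $s$ and $\Psi$ for this law by Lemma~\ref{lem:labels}.

Evaluate $\Psi$ at $\xi$ and the labels of the cells of $Y$, using the value 0 if some $Y_k$ has no label. Conditioning on $(\xi,a)$ and the injection shows that the expectation of this variable is within $4\delta+o(1)$ of $E\Psi(\xi,\text{ideal sample})$. On $\mathcal A$ the variable equals $\Psi(\xi,\text{labels in }J)$. Consequently,
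\begin{equation*}
c\Lambda\le4\delta+4P(\mathcal A^c)+o(1)\le8\delta+o(1).
\end{equation*}
Letting $R\to\infty$ and using \eqref{eq:Lambda} completes the proof.
\end{proof}

\end{document}
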